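# Outlying Eigenvalues of Matching Preconditioners and the Number of PDE Solves in an Interior Point Step for Monotone Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Matching preconditioners for the Newton systems of bound constrained optimal control give eigenvalues of at least $\frac12$, but the barrier terms can make the largest eigenvalue arbitrarily large. We ask how many eigenvalues can be large at once, and what they cost. We assume a lumped mass matrix and a PDE matrix of order $N$, possibly nonsymmetric, with nonpositive off-diagonal entries and nonnegative row and column sums. If the nodal masses are equal and only the state or only the control is constrained, the mean eigenvalue is at most 3, for all barrier terms and regularization parameters. If both are constrained, the mean remains bounded once we discard one eigenvalue for each node at which both barriers are strong. For comparable masses and no such nodes, conjugate gradients in exact arithmetic therefore reaches a fixed tolerance in $O(N^{1/3})$ iterations, and this order is attained. A randomized correction of the preconditioner lowers the number of PDE solves to $N^{1/4}$, up to logarithmic factors. On this class of matrices, the exponent $\frac14$ is optimal among methods that access the PDE only through products and diagonally shifted solves.

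**Keywords** Interior point methods · PDE-constrained optimization · Schur complement · Discrete maximum principle · Randomized preconditioning · Query complexity

## 1 Introduction

This paper deals with the linear systems that an interior point method must solve when it is applied to the discretized optimal control problem

$$
\begin{aligned}
\min_{\mathbf y,\mathbf u\in\mathbb R^N}\quad & \tfrac12\mathbf y^\top M\mathbf y-\mathbf y_d^\top\mathbf y+\tfrac\beta2\mathbf u^\top M\mathbf u\\
\text{s.t.}\quad & K\mathbf y-M\mathbf u=\mathbf f,\qquad \mathbf y_a\le\mathbf y\le\mathbf y_b,\qquad \mathbf u_a\le\mathbf u\le\mathbf u_b .
\end{aligned}\tag{1}
$$

Here $\mathbf y$ is the state, $\mathbf u$ the control, $M$ a mass matrix, $K$ a discretized PDE operator, and $\beta>0$ a regularization parameter. The Schur complements of the Newton systems have the form $XX^\top+YY^\top$. The *matching strategy* replaces this sum by $(X+Y)(X+Y)^\top$, which can be inverted with two shifted PDE solves. Without bound constraints, the preconditioned eigenvalues lie in $[\frac12,1]$ for Poisson control [18], and there are similar results for heat equation control [17].

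Pearson and Gondzio [15] carried this strategy over to interior point methods with both state and control bounds, and observed low iteration counts. They proved that a lower eigenvalue bound survives. An upper bound was obtained only when the barrier terms vanish, and they argued informally that large eigenvalues should be few because the two kinds of constraint have little in common.

Other work on bound constraints has concentrated on the extreme eigenvalues. For active set methods, Porcelli, Simoncini and Tani [19] obtain the interval $[\frac12,3]$ for one balanced mixed constraint, and in general an upper bound that depends on the active set. Interior point methods with sparsity terms are treated in [16]. The operator preconditioners of Schiela and Ulbrich [20] and of Haaf and Herzog [11] come with mesh-independent bounds that deteriorate as $\beta\to0$, and multigrid preconditioners for control bounds are analysed in [9]. We know of no upper estimate for the preconditioners of [15] that is uniform in $\beta$ and allows both kinds of bound to be active.

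We ask a different question: *how many eigenvalues can the barrier terms make large at the same time, and how many PDE solves does this force on us?* We answer it for lumped mass matrices and monotone discretizations (Assumption 1). The answer depends on the iterate only through the *overlap* of the two barriers. Roughly, the overlap is $(r,\omega)$ if, at all but $r$ nodes, one of the two barriers is within a factor $\omega$ of its weakest value. With equal nodal masses and only one kind of bound, every iterate has overlap $(0,1)$. In exact arithmetic, and with exact PDE solves, we prove the following.

- The two Schur complement approximations of [15] give the same eigenvalues. Apart from the $r$ largest, these sum to at most $5\omega N$ (Theorem 1).
- For a fixed tolerance, conjugate gradients (CG) needs $O(r+(\omega N)^{1/3})$ iterations. The order $N^{1/3}$ is attained for the one-dimensional Laplacian, and up to a logarithmic factor for the two-dimensional one (Theorem 2).
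- A randomized correction reduces the number of solves to $r+(\omega N)^{1/4}$, up to logarithmic factors (Theorem 3).
- Up to logarithmic factors and the trivial bound $N$, no algorithm that uses $K$ only through products and diagonally shifted solves does better on the whole class (Theorem 4).

None of these bounds involves $\beta$, the coefficients of the PDE, or the shapes of the active sets. For the Laplacian on a uniform $Q1$ mesh we also treat the consistent mass matrix used in [15] (Proposition 1).

Several ingredients are borrowed. The row and column sum estimates in Lemma 3 are discrete forms of Kato's $L^1$ estimate for Schrödinger operators [13]. The passage from a trace bound to a cube root iteration count is that of Spielman and Woo [21], which rests on [1]. Braess and Peisker [3] exploited the distribution of outliers when preconditioning the biharmonic operator by a squared Laplacian. Our correction combines the sketching tools of [7,12,22], and our lower bound uses the hidden random matrix method of [4,8].

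Section 2 sets out the Newton systems and our assumptions. Section 3 analyses the matching preconditioners, Section 4 constructs the correction, and Section 5 proves the lower bound. Section 6 contains concluding remarks.

## 2 Newton systems and the matching strategy

Throughout, $\mathbf e$ is the vector of ones, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The symbol $\le$ is entrywise and $\preceq$ is the semidefinite order. We write $c,C$ for positive absolute constants, and $X\asymp Y$ if $cY\preceq X\preceq CY$. We assume $N\ge3$.

### 2.1 Schur complements and their approximations

After the bound multipliers have been eliminated, a Newton step for (1) solves

$$
\begin{bmatrix}M+D_y&0&K^\top\\0&\beta M+D_u&-M\\K&-M&0\end{bmatrix}
\begin{bmatrix}\delta\mathbf y\\ \delta\mathbf u\\ \delta\mathbf p\end{bmatrix}
=\begin{bmatrix}\boldsymbol\xi_y\\ \boldsymbol\xi_u\\ \boldsymbol\xi_p\end{bmatrix};\tag{2}
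$$

see [15, Section 3.1]. The barrier matrices $D_y,D_u$ are diagonal and nonnegative. Each diagonal entry is the sum of the ratios multiplier/slack over the bounds imposed on that variable.

Except in Section 3.3, $M=\operatorname{diag}(m_i)$ is lumped, with $m_i>0$. We put $\kappa=\max_i m_i/\min_i m_i$ and

$$
A=\operatorname{diag}(a_i)=(M+D_y)^{-1/2},\qquad B=\operatorname{diag}(b_i)=M(\beta M+D_u)^{-1/2},\qquad V=BA^{-1}.
$$

Up to sign, the two Schur complements of [15] and their approximations are

$$
\begin{aligned}
S_1&=KA^2K^\top+B^2, &\widehat S_1&=(K+V)A^2(K+V)^\top,\\
S_2&=K^\top B^{-2}K+A^{-2},\qquad &\widehat S_2&=(K+V)^\top B^{-2}(K+V).
\end{aligned}\tag{3}
$$

Eliminating $\delta\mathbf p$ and $\delta\mathbf u=M^{-1}(K\delta\mathbf y-\boldsymbol\xi_p)$ reduces (2) to

$$
S_2\,\delta\mathbf y=\mathbf g.\tag{4}
$$

The $S_2$-norm of an error in $\delta\mathbf y$ equals the norm of the resulting error in $(\delta\mathbf y,\delta\mathbf u)$ induced by $\operatorname{blkdiag}(M+D_y,\beta M+D_u)$. This is the local norm of the interior point method.

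A *solve* is one application of $(K+V)^{-1}$ or its transpose. A positive definite system is solved *to tolerance* $\epsilon\in(0,1)$ if the relative error in the energy norm is at most $\epsilon$. If all preconditioned eigenvalues are at least $\alpha>0$, and all but $s$ are at most $\alpha'$, then CG started from zero reaches tolerance $\epsilon$ within

$$
s+\Big\lceil\tfrac12\sqrt{\alpha'/\alpha}\,\ln(2/\epsilon)\Big\rceil\tag{5}
$$

iterations [1]. The polynomial behind (5) is the scaled Chebyshev polynomial of $[\alpha,\alpha']$, multiplied by $1-t/\lambda$ for each eigenvalue $\lambda>\alpha'$.

### 2.2 Monotonicity and overlap

**Assumption 1** $K_{ij}\le0$ for $i\ne j$, $K\mathbf e\ge\mathbf 0$, and $K^\top\mathbf e\ge\mathbf 0$.

With Dirichlet nodes eliminated, this holds for two-point flux discretizations of diffusion with any positive coefficient. It also holds for the Laplacian with $P1$ elements on non-obtuse meshes, or with $Q1$ elements on squares or cubes. Conservative first order upwind convection with a divergence-free wind may be added.

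**Definition 1** Let $a_{\max}=\max_j a_j$, $b_{\max}=\max_j b_j$, and

$$
\omega_i=\min\{a_{\max}/a_i,\ b_{\max}/b_i\}^2 .
$$

For an integer $r\ge0$ and a number $\omega\ge1$, the Newton system has *overlap* $(r,\omega)$ if $\omega_i>\omega$ for at most $r$ indices $i$.

The numbers $\omega_i$ cost $O(N)$ operations to compute. They are large only where both barriers are strong at the same node.

**Lemma 1** *(i) We have $\omega_i\le\kappa\min\{1+[D_y]_{ii}/m_i,\ 1+[D_u]_{ii}/(\beta m_i)\}$. In particular, the overlap is $(0,\kappa)$ if $D_y=0$ or $D_u=0$.*

*(ii) Suppose that the state boxes have a common finite width, as do the control boxes, and that all complementarity products lie in $[\theta\mu,\mu/\theta]$ for some $\mu>0$ and $0<\theta\le1$. If $y_i$ or $u_i$ is at least a fraction $\delta$ of the box width away from both of its bounds, then $\omega_i\le\kappa^2/(2\theta\delta)^2$.*

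*Proof* Part (i) follows from $a_{\max}^2\le1/\min_jm_j$ and $b_{\max}^2\le\max_jm_j/\beta$.

For (ii), let $D$ be the barrier matrix of the variable concerned and $w$ its box width. The two slacks at a node sum to $w$, so $D_{jj}\ge8\theta\mu/w^2$ for all $j$, whereas $D_{ii}\le2\mu/(\theta\delta^2w^2)$. Thus $D_{ii}/D_{jj}\le t:=(2\theta\delta)^{-2}$, and $t\ge1$. According as $D=D_y$ or $D=D_u$, we obtain

$$
\frac{a_j^2}{a_i^2}=\frac{m_i+D_{ii}}{m_j+D_{jj}}\le\max\{\kappa,t\}
\quad\text{or}\quad
\frac{b_j^2}{b_i^2}=\frac{\beta/m_i+D_{ii}/m_i^2}{\beta/m_j+D_{jj}/m_j^2}\le\kappa^2t .\qquad\square
$$

In the setting of (ii), we may therefore take $\omega$ independent of $\mu$ and $\beta$, with $r$ the number of nodes at which state and control are both near a bound. The two active sets may be adjacent or finely interlaced.

### 2.3 Time-dependent problems

The backward Euler method with step $\tau$ leads to a block bidiagonal matrix with diagonal blocks $M+\tau K$ and subdiagonal blocks $-M$. This matrix inherits Assumption 1 from $K$. The Schur complements in [15, Section 4.2] again have the form (3), and the trapezoidal weights at most double the bounds of Lemma 1. The proofs of (9), Corollary 1 and Theorem 3 below use only (3), Assumption 1 and Definition 1. They therefore cover these problems, with $N$ the number of space-time nodes.

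## 3 Eigenvalues of the preconditioned Schur complement

### 3.1 A bound for the mean

Whenever $K+V$ is invertible, define

$$
G=(K+V)^{-1},\qquad P=GV,\qquad Q=VG,\qquad T=A^{-1}GB .
$$

The matrix $T$ is diagonally similar to both $P$ and $Q$:

$$
T=A^{-1}PA=B^{-1}QB.\tag{6}
$$

**Lemma 2** *If $K+V$ is invertible, then $\widehat S_1^{-1}S_1$ and $\widehat S_2^{-1}S_2$ both have the eigenvalues*

$$
\lambda_j=\tfrac12+\tfrac12\sigma_j(I-2T)^2,\qquad j=1,\dots,N .
$$

*These are also the eigenvalues of*

$$
H:=(GB)^\top S_2(GB)=(I-T)^\top(I-T)+T^\top T,\tag{7}
$$

*and $\frac13(I+T^\top T)\preceq H\preceq3(I+T^\top T)$.*

*Proof* We have $\widehat S_2^{-1}=(GB)(GB)^\top$ and $B^{-1}KGB=B^{-1}(I-VG)B=I-T$. This gives (7), and shows that $\widehat S_2^{-1}S_2$ is similar to $H$.

With $F=KA+B=(K+V)A$, we have $\widehat S_1=FF^\top$, $F^{-1}B=T$ and $F^{-1}KA=I-T$. Hence $\widehat S_1^{-1}S_1$ is similar to

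$$
(I-T)(I-T)^\top+TT^\top=\tfrac12I+\tfrac12(I-2T)(I-2T)^\top .
$$

In the same way $H=\frac12I+\frac12(I-2T)^\top(I-2T)$, so the spectra coincide. The final claim holds because the form $(x-z)^2+z^2$ has the eigenvalues $(3\pm\sqrt5)/2$. $\square$

The matrix $I-2T$ is a Cayley transform, a device also used in [19]. Our main observation is that each row of $T$ may be estimated by whichever expression in (6) suits it. Given overlap $(r,\omega)$, put $\rho=\sqrt\omega$ and

$$
\mathcal I_1=\{i:a_{\max}\le\rho a_i\},\qquad \mathcal I_2=\{i\notin\mathcal I_1:b_{\max}\le\rho b_i\}.
$$

The remaining indices form a set $\mathcal I_0$ with at most $r$ elements. Let $T_0,T_1,T_2$ consist of the rows of $T$ indexed by $\mathcal I_0,\mathcal I_1,\mathcal I_2$.

**Lemma 3** *Under Assumption 1, $K+V$ is invertible, and*

$$
T\ge0,\qquad T_1\mathbf e\le\rho\,\mathbf e,\qquad T_2^\top\mathbf e\le\rho\,\mathbf e.\tag{8}
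$$

*Proof* The matrix $K+V$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. The Neumann series of its Jacobi splitting shows that $G$ exists and is nonnegative. Consequently

$$
P\mathbf e=\mathbf e-GK\mathbf e\le\mathbf e,\qquad Q^\top\mathbf e=\mathbf e-G^\top K^\top\mathbf e\le\mathbf e .
$$

By (6), $T_{ij}=P_{ij}a_j/a_i\le\rho P_{ij}$ for $i\in\mathcal I_1$, and $T_{ij}=Q_{ij}b_j/b_i\le\rho Q_{ij}$ for $i\in\mathcal I_2$. Summing gives (8). $\square$

**Theorem 1** *Let $M$ be lumped, let Assumption 1 hold, and let the overlap be $(r,\omega)$. Then the common eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge\frac12$ of $\widehat S_1^{-1}S_1$ and $\widehat S_2^{-1}S_2$ satisfy*

$$
\sum_{j>r}\lambda_j\le(1+4\omega)N,\qquad\text{and hence}\qquad\lambda_{r+j}\le\frac{5\omega N}{j}\quad(1\le j\le N-r).\tag{9}
$$

*If $D_y=0$ or $D_u=0$, the mean of all the eigenvalues is at most $1+2\kappa$.*

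*Proof* The Euclidean norm of a nonnegative vector is at most the sum of its entries. Applying this to the rows of $T_1$ and the columns of $T_2$ gives $\|T_1\|_F^2\le\omega N$ and $\|T_2\|_F^2\le\omega N$.

Setting the rows in $\mathcal I_0$ to zero changes $I-2T$ by a matrix of rank at most $r$. By the Eckart–Young theorem and $T_{ii}\ge0$,

$$
\sum_{j>r}\sigma_j(I-2T)^2\le\sum_{i\notin\mathcal I_0}\Big(1-4T_{ii}+4\sum_jT_{ij}^2\Big)\le N+8\omega N .
$$

Lemma 2 now gives (9).

If $D_y=0$ then $T\le\sqrt\kappa\,P$, and if $D_u=0$ then $T\le\sqrt\kappa\,Q$. In either case $\|T\|_F^2\le\kappa N$, so $\operatorname{tr}H\le N+2\|T\|_F^2\le(1+2\kappa)N$. $\square$

**Corollary 1** *Under the hypotheses of Theorem 1, CG for $S_1$ or $S_2$, preconditioned by $\widehat S_1$ or $\widehat S_2$ respectively, reaches tolerance $\epsilon$ within*

$$
r+1+3\big(\omega N\ln^2(2/\epsilon)\big)^{1/3}
$$

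*iterations.*

*Proof* Let $x=(\omega N\ln^2(2/\epsilon))^{1/3}$. Apply (5) with $s=r+\lfloor x\rfloor$, $\alpha=\frac12$ and $\alpha'=5\omega N/x$. The result is at most $r+x+\frac12\sqrt{10}\,x+1$. $\square$

The estimate transfers to MINRES for (2) with the preconditioner $\operatorname{blkdiag}(M+D_y,\beta M+D_u,\widehat S_1)$ of [15]. The preconditioned eigenvalues are then $1$ and the roots of $t^2-t=\lambda_j$. If $\pi$ is the polynomial behind Corollary 1, then $(1-t)\pi(t^2-t)$ reduces the preconditioned residual norm by the factor $(1+\sqrt{5\omega N})\epsilon$.

### 3.2 Sharpness

Two small examples show the limits of Theorem 1.

- Let $K$ be lower bidiagonal, with $1$ on the diagonal and $-1$ below it, and let $A=I$. As $b_1\to\infty$ and all other $b_i\to0$, the first column of $T$ tends to $\mathbf e$ and the others tend to zero. Thus $\operatorname{tr}H\to3N-2$, and the bound $3$ for the mean cannot be lowered.
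- Take the same $K$ of order two, with $A=B=\operatorname{diag}(1,t^{-1/2})$ and $t\ge1$. Then $\omega_2=t$ and $T_{21}=\sqrt t/4$, so $\lambda_1\ge t/16$. Direct sums of this example show that both the $r$ discarded eigenvalues and the linear dependence on $\omega$ are needed.

The iteration count is attained for Poisson control.

**Theorem 2** *Let $d\in\{1,2\}$, and let $K$ be the $(2d+1)$-point Dirichlet Laplacian on a uniform grid with $N$ interior nodes in $(0,1)^d$. Let $M$ be a multiple of $I$, let $D_y=0$, and put $N_d=N/(\ln N)^{2d-2}$. For every integer $1\le k\le cN_d$ there are $\beta>0$, a positive diagonal $D_u$, and a right-hand side for which $k$ iterations of either method in Corollary 1 leave a relative error of at least*

$$
\exp\big(-Ck^{3/2}N_d^{-1/2}\big).
$$

*Proof* Here $T=P$, and every positive diagonal $V$ arises from a sufficiently small $\beta$ and a positive $D_u$. We may scale $K$ to have diagonal $2d$. With $\Delta=V(I+V)^{-1}$,

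$$
P=\big((I-\Delta)K+\Delta\big)^{-1}\Delta .
$$

Since $K$ is positive definite, the inverse exists for all diagonal $\Delta$ with $0\le\Delta\le I$. Hence $P$ extends continuously to $V_{ii}\in[0,\infty]$, and its $i$-th row is that of $I$ when $V_{ii}=\infty$.

Choose $k+1$ disjoint cubes of nodes, each a translate of $\{-\ell,\dots,\ell\}^d$, with $\ell\ge2$ and $\ell^d\ge cN/k$. Set $V_{ii}=\infty$ at all nodes that are not interior to a cube. Then $P$ and $H$ are block diagonal, with one block for each cube and the identity elsewhere.

Consider one cube. If $V_{ii}=\infty$ throughout, its block of $H$ is $I$. Suppose instead that $V_{ii}=0$ in the interior, except for $V_{00}=\infty$ at the centre. The central column of $P$ is then $\mathbf v/v_0$, where $\mathbf v$ is the Dirichlet Green's function of the cube with pole at the centre.

The Dirichlet eigenvalues of the cube are indexed by $\mathbf j\in\{1,\dots,2\ell-1\}^d$ and lie between $\|\mathbf j\|^2/\ell^2$ and $\pi^2\|\mathbf j\|^2/(4\ell^2)$. The normalized sine eigenvectors are bounded by $\ell^{-d/2}$, and the first takes this value at the centre. Therefore

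$$
\|\mathbf v\|^2\ge c\,\ell^{4-d},\qquad v_0\le\ell^{2-d}\sum_{\mathbf j}\|\mathbf j\|^{-2}\le C\ell^{2-d}(\ln\ell)^{d-1}.
$$

By (7), the largest eigenvalue of the block is at least $\|\mathbf v\|^2/v_0^2\ge\Lambda:=c'N_d/k$, with $c'$ absolute. The restriction on $k$ ensures $\Lambda\ge4$. By continuity, every number in $[1,\Lambda]$ is the largest eigenvalue of the block for some choice of $V$ inside the cube. Using all the cubes, we make the $k+1$ Chebyshev extreme points $t_0,\dots,t_k$ of $[1,\Lambda]$ eigenvalues of $H$.

We finish with the argument of Greenbaum [10]. Let $l_0,\dots,l_k$ be the Lagrange polynomials of these points, and put $\Upsilon=\sum_j|l_j(0)|$. Give the initial error the fraction $w_j=|l_j(0)|/\Upsilon$ of its squared energy norm in an eigenvector for $t_j$. Every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$ satisfies

$$
1=\sum_jl_j(0)\pi(t_j)\le\Upsilon\Big(\sum_jw_j\pi(t_j)^2\Big)^{1/2},
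$$

so the relative error after $k$ iterations is at least $1/\Upsilon$. The numbers $l_j(0)$ alternate in sign. Thus $\Upsilon$ is the modulus at $0$ of the Chebyshev polynomial of $[1,\Lambda]$, and

$$
\Upsilon\le\Big(\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Big)^k<e^{3k/\sqrt\Lambda}.
$$

As $\Upsilon$ depends continuously on the $t_j$, the strict bound persists for a nearby $V$ with finite positive diagonal. $\square$

These barrier matrices occur on central paths. For the constraint $\mathbf u\ge\mathbf 0$, choose $u_i=(\mu/[D_u]_{ii})^{1/2}$. The central path equations then determine $\mathbf y$, the adjoint variable, and a suitable $\mathbf y_d$ in turn.

### 3.3 Consistent mass matrices

For a consistent mass matrix, the matrices of [15] are as follows. Put $L=M^{-1}K$, and redefine $A=[\operatorname{diag}(M+D_y)]^{-1/2}$, $B=[\operatorname{diag}(\beta M+D_u)]^{-1/2}$ and $V=BA^{-1}$. Then

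$$
\begin{aligned}
S_1&=M\big[L(M+D_y)^{-1}L^\top+(\beta M+D_u)^{-1}\big]M, &\widehat S_1&=M(L+V)(M+D_y)^{-1}(L+V)^\top M,\\
S_2&=L^\top(\beta M+D_u)L+M+D_y, &\widehat S_2&=(L+V)^\top(\beta M+D_u)(L+V).
\end{aligned}
$$

The maximum principle is lost, but the splitting of the rows of $T$ still applies.

**Proposition 1** *Let $K$ and $M$ be the $Q1$ stiffness and consistent mass matrices for the interior nodes of a uniform mesh of width $h$ on $(0,1)^d$, $d\in\{2,3\}$. Let $A,B$ have overlap $(r,\omega)$. Then $\widehat S_1$ and $\widehat S_2$ are invertible, and the eigenvalues of either $\widehat S_i^{-1}S_i$ satisfy*

$$
\lambda_N\ge c,\qquad\lambda_{r+j}\le C\omega(N/j)^{2/d}.
$$

*If $D_y=0$, then also $\lambda_j\le C(1+\beta^{-1/2}j^{-2/d})$.*

*Proof* The matrix $L$ is a Kronecker sum of $d$ copies of a symmetric matrix with eigenvalues

$$
\frac6{h^2}\,\frac{1-\cos\pi kh}{2+\cos\pi kh}\in[4k^2,\,12h^{-2}],\qquad1\le k<1/h .
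$$

Hence $L$ and $L+V$ are positive definite, $\|L\|\le CN^{2/d}$, and the $j$-th smallest eigenvalue of $L$ is at least $4j^{2/d}$.

By [23], $2^{-d}\operatorname{diag}(M)\preceq M\preceq(3/2)^d\operatorname{diag}(M)$. The eigenvalues in question are therefore within a factor $3^d$ of those in Lemma 2, with $L$ in place of $K$. In that setting $P=I-GL$, $Q=P^\top$, and

$$
GL^2G\preceq\|L\|\,GLG\preceq\|L\|\,G\preceq\|L\|\,L^{-1}.
$$

It follows that $\sigma_j(P)\le C(N/j)^{1/d}$. By (6), both $\sigma_j(T_1)$ and $\sigma_j(T_2)$ are at most $\rho\,\sigma_j(P)$. Weyl's inequality gives $\sigma_{r+2j-1}(T)\le2\rho\,\sigma_j(P)$, and Lemma 2 gives the first claim.

If $D_y=0$, then $T=P$ and $\|V\|\le\beta^{-1/2}$. The second claim follows from $PP^\top=GV^2G\preceq\|V\|\,L^{-1}$. $\square$

For a fixed tolerance, (5) now gives $O(r+(\sqrt\omega/h)^{d/(d+1)})$ iterations. With control bounds alone it also gives $O(1+\beta^{-d/(4d+4)})$ iterations on every such mesh. In two dimensions this is $\beta^{-1/6}$, whereas the known condition number estimates of order $\beta^{-1/2}$ for related preconditioners (see [20] and the discussion in [11]) give $\beta^{-1/4}$.

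## 4 A corrected preconditioner

We return to lumped mass matrices and Assumption 1. Theorem 1 used (8) only to bound a Frobenius norm. However, a nonnegative vector with bounded sum is also close to a sparse vector, and this can be used to lower the exponent. In this section

$$
n=\omega N,\qquad\eta=\sqrt n,
$$

and $\widetilde O$ hides powers of $\ln n$. A product with a submatrix $T[\mathcal I,\mathcal J]$ or its transpose costs one solve and $O(N)$ operations.

### 4.1 Approximating a nonnegative matrix from products

We need two published estimates.

- Let $q\ge2$, let $E$ have at least $2q+1$ rows and columns, and let $Z$ be an orthonormal basis for the span of the products of $E$ with $2q+1$ independent standard Gaussian vectors. By [12, Theorem 10.6],
$$
\mathbb E\,\|E-ZZ^\top E\|\le2\sigma_{q+1}(E)+\frac{e\sqrt{2q+1}}{q+1}\|E\|_F\le\frac{6\|E\|_F}{\sqrt q}.\tag{10}
$$
- Consider independent positive semidefinite matrices of order $p$ and norm at most $t$, whose expectations sum to $I$. By the matrix Chernoff bound [22, Theorem 1.1], the spectrum of their sum lies in $[\frac12,\frac32]$ with probability at least $1-2pe^{-1/(10t)}$.

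We also use the elementary implication

$$
\|X-Y\|^2\le t\quad\Longrightarrow\quad tI+X^\top X\preceq3\,(tI+Y^\top Y).\tag{11}
$$

**Lemma 4** *Let $W\ge0$ have at most $p\ge2$ rows and columns, and let $q\ge2$ be an integer. From $O(q\ln p)$ products with $W$ or $W^\top$ and $O(p^2q\ln p)$ further operations, one can compute a matrix $Y$ such that, with probability at least $0.99$,*

$$
\|W-Y\|\le C\|W\mathbf e\|/q .
$$

*Proof* If $W$ has at most $2q$ rows or at most $2q$ columns, we read it off directly. Otherwise we compute $\mathbf w=W\mathbf e$ and apply the count-min sketch [7] to all rows at once.

Assign the columns independently and uniformly to $q$ groups, and multiply $W$ by the indicator vectors of the groups. The sum of row $i$ over the group containing $j$ exceeds $W_{ij}$ by a nonnegative amount with mean at most $w_i/q$. This excess is at most $2w_i/q$ with probability at least $\frac12$. Repeat the experiment $\lceil\log_2(200p^2)\rceil$ times, and let $W'_{ij}$ be the smallest sum obtained. With probability at least $0.995$,

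$$
0\le W'_{ij}-W_{ij}\le2w_i/q\qquad\text{for all }i,j.
$$

Put $W''_{ij}=\max\{W'_{ij}-2w_i/q,\,0\}$ and $E=W-W''$. On the event above, $0\le E_{ij}\le\min\{W_{ij},2w_i/q\}$, and so

$$
\|E\|_F^2\le\sum_{i,j}W_{ij}\frac{2w_i}q=\frac{2\|\mathbf w\|^2}q .
$$

Now form $Z$ as in (10) and return $Y=W''+Z(E^\top Z)^\top$. This takes at most $4q+2$ more products. By (10) and Markov's inequality, $\|W-Y\|\le C\|E\|_F/\sqrt q$ with conditional probability at least $0.995$. $\square$

**Lemma 5** *Let $W\ge0$ have at most $N$ rows and at most $\eta$ columns, with $W\mathbf e\le\rho\,\mathbf e$. From $\widetilde O(n^{1/4})$ products with $W$ or $W^\top$ and $\widetilde O(n^{5/4})$ further operations, one can compute a matrix $Y$ with $\widetilde O(\eta)$ rows such that, with probability at least $0.98$,*

$$
\eta I+Y^\top Y\asymp\eta I+W^\top W .
$$

*Proof* Pad $W$ with zero rows until it has $N$ rows. Sample $s=\lceil10(1+\eta)\ln(200\eta)\rceil$ row indices uniformly and independently. Let $W_s$ consist of the corresponding rows $\mathbf w_1^\top,\dots,\mathbf w_s^\top$, multiplied by $\sqrt{N/s}$. We do not form $W_s$, since a product with it or its transpose needs just one product with $W$ or $W^\top$.

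With $\Phi=\eta I+W^\top W$, the matrices

$$
s^{-1}\Phi^{-1/2}\big(\eta I+N\mathbf w_t\mathbf w_t^\top\big)\Phi^{-1/2},\qquad t=1,\dots,s,
$$

have expectations summing to $I$ and norms at most $(\eta+n)/(s\eta)=(1+\eta)/s$. By the Chernoff bound, $\eta I+W_s^\top W_s\asymp\Phi$ with probability at least $0.99$.

Moreover $\|W_s\mathbf e\|^2\le N\rho^2=n$. Lemma 4, applied to $W_s$ with $q=\lceil Cn^{1/4}\rceil$, yields $Y$ with $\|W_s-Y\|\le n^{1/4}=\sqrt\eta$. Applying (11) in both directions completes the proof. $\square$

### 4.2 Algorithm

We shall precondition $H$ by an approximate inverse $\Pi$ of $\eta I+T_1^\top T_1+T_2^\top T_2$. For (4), this means replacing the matching preconditioner $\widehat S_2^{-1}=(GB)(GB)^\top$ by $(GB)\Pi(GB)^\top$. Blocks with an empty index set are omitted below, and the absolute constant $c_0\in(0,1)$ is fixed in the proof.

> **Corrected Matching Method**
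>
> **Select nodes**
> 1. Let $\mathcal J_1$ index the columns of $T_1$, and $\mathcal J_2\subset\mathcal I_2$ the rows of $T_2$, whose sums exceed $\eta/\rho$.
> 2. Let $R=[R'\ \ R'']$ denote the rows of $T$ in $\mathcal J_2$, with the columns split into $\mathcal J_1$ and its complement. This matrix is not formed.
>
> **Build two dense matrices**
>
> 3. Apply Lemma 5 to $T[\mathcal I_1,\mathcal J_1]$ and to $R''^\top$, obtaining $Y_1$ and $Y_2$.
> 4. Apply Lemma 4 to $R'^\top$ with $q=\lceil Cn^{1/4}\rceil$, obtaining $X^\top$.
> 5. Form and invert $\Gamma_1=\eta I+Y_1^\top Y_1$ and $\widetilde\Sigma=I+X\Gamma_1^{-1}X^\top+\eta^{-1}Y_2^\top Y_2$.
>
> **Solve**
>
> 6. Put $\Gamma=\operatorname{blkdiag}(\Gamma_1,\eta I)$ and $\Sigma=I+R\Gamma^{-1}R^\top$. Let $\Xi$ be the operator given by $t=\lceil c_0^{-2}\ln(1+\eta)\rceil$ Richardson steps for $\Sigma$, started from zero and preconditioned by $\widetilde\Sigma/c_0$.
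> 7. Apply CG to $H\mathbf x=(GB)^\top\mathbf g$ with the approximate inverse $\Pi=\Gamma^{-1}-\Gamma^{-1}R^\top\Xi R\,\Gamma^{-1}$, and return $\delta\mathbf y=GB\mathbf x$.

**Theorem 3** *Let $M$ be lumped, let Assumption 1 hold, let the overlap be $(r,\omega)$, and put $n=\omega N$. With probability at least $0.95$, the corrected matching method solves (4) to tolerance $\epsilon$ using*

$$
\widetilde O\big(r+n^{1/4}\ln(2/\epsilon)\big)
$$

*solves. The remaining work is $\widetilde O\big(rn+n^{5/4}\ln(2/\epsilon)\big)$ operations, together with $O(1)$ multiplications and inversions of dense matrices of order $\widetilde O(\sqrt n)$.*

*Proof* Step 1 takes two solves. By (8), the entries of each of $T_1$ and $T_2$ sum to at most $\rho N$. Hence $|\mathcal J_1|,|\mathcal J_2|\le\rho^2N/\eta=\eta$.

By (8) again, the three matrices in steps 3 and 4 are nonnegative, with row sums at most $\rho$. Lemmas 4 and 5 therefore apply, and all three calls succeed with probability at least $0.95$. In particular $\|X-R'\|\le\sqrt\eta$, because $\|R'^\top\mathbf e\|^2\le n$. We work on this event.

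The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Thus the columns of $T_1$ outside $\mathcal J_1$ form a matrix of squared norm at most $\eta$, and so do the rows of $T_2$ outside $\mathcal J_2$. With (11) and Lemma 5, this gives

$$
\Psi:=\Gamma+R^\top R\asymp\eta I+T_1^\top T_1+T_2^\top T_2.\tag{12}
$$

Next,

$$
\Sigma=I+R'\Gamma_1^{-1}R'^\top+\eta^{-1}R''R''^\top .
$$

Since $\|(X-R')\Gamma_1^{-1/2}\|\le1$, (11) gives $I+R'\Gamma_1^{-1}R'^\top\asymp I+X\Gamma_1^{-1}X^\top$. Lemma 5 gives $I+\eta^{-1}R''R''^\top\asymp I+\eta^{-1}Y_2^\top Y_2$. Adding these relations, we find an absolute $c_0\in(0,1)$ with $c_0\widetilde\Sigma\preceq\Sigma\preceq\widetilde\Sigma/c_0$.

The Richardson operator $\Xi=[I-(I-c_0\widetilde\Sigma^{-1}\Sigma)^t]\Sigma^{-1}$ is symmetric. The spectrum of $c_0\widetilde\Sigma^{-1}\Sigma$ lies in $[c_0^2,1]$, so the choice of $t$ gives

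$$
\Big(1-\frac1{1+\eta}\Big)\Sigma^{-1}\preceq\Xi\preceq\Sigma^{-1}.
$$

The Woodbury identity $\Psi^{-1}=\Gamma^{-1}-\Gamma^{-1}R^\top\Sigma^{-1}R\,\Gamma^{-1}$ now yields

$$
\Psi^{-1}\preceq\Pi\preceq\Psi^{-1}+\frac1{1+\eta}\Gamma^{-1}\preceq2\Psi^{-1}.\tag{13}
$$

The last step uses $\|R\|^2\le\|T_2\|_F^2\le\eta^2$ and $\Gamma\succeq\eta I$, which imply $\Psi\preceq(1+\eta)\Gamma$.

By Lemma 2, $H\asymp I+T_0^\top T_0+T_1^\top T_1+T_2^\top T_2$, where $T_0$ has at most $r$ rows. By (12) and (13), all eigenvalues of $\Pi H$ are at least $c/\eta$, and all but $r$ are at most $C$. Hence (5) gives $r+O(n^{1/4}\ln(2/\epsilon))$ iterations.

A product with $H$ takes two solves by (7). A product with $\Pi$ takes $O(\ln n)$ solves and $O((N+\eta^2)\ln n)$ operations. Adding the costs of steps 3–5 proves the theorem. $\square$

The dense work in step 5 is $\widetilde O(n^{3/2})$ with classical methods. With fast matrix multiplication [6] it is $O(n^{1.2})$, and is absorbed by the other terms.

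## 5 A lower bound for the number of solves

We now allow any randomized algorithm that is given $A$, $B$ and $\mathbf g$, and learns about $K$ through *queries*. A query applies one of

$$
K,\qquad K^\top,\qquad(K+D)^{-1},\qquad(K+D)^{-\top}
$$

to a vector. The vector and the nonnegative diagonal matrix $D$, with $K+D$ invertible, may be chosen adaptively for each query. All other computation is free. This model includes every choice of diagonal shift in a matching preconditioner, as well as the method of Section 4.

The two-sided lower bound in terms of the condition number in [8] uses matrices whose order is a high power of the number of queries, which would not give the exponent $\frac14$. We instead reduce from finding the sign of a determinant, a problem whose matrix-vector complexity is also studied in [5]. Part (i) of the next lemma is a two-sided variant of the hidden Haar argument in [8, Theorem 3.1].

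**Lemma 6** *Let $k\ge9$ be odd, let $U$ be Haar distributed on the orthogonal group $O(k)$, and let $\mathbf z\in\mathbb R^k$ be an independent standard Gaussian vector. For $\sigma\ge10^4k$, put*

$$
\varphi=\mathbf z^\top\big(I+\sigma^2(I-U)^\top(I-U)\big)^{-1}\mathbf z .
$$

*(i) An algorithm that knows $\mathbf z$ and makes fewer than $k$ products with $U$ or $U^\top$ guesses $\det U$ correctly with probability at most $\frac12$.*

*(ii) $\mathbb P(\varphi\le0.01\mid\det U=1)\le0.08$ and $\mathbb P(\varphi\ge0.003\mid\det U=-1)\le0.04$.*

*(iii) With probability at least $0.99$, $\max_{i,j}|U_{ij}|\le3\sqrt{(\ln k)/k}$.*

*Proof* (i) Condition on $\mathbf z$ and on the random choices of the algorithm. Either kind of product reveals one pair $(\mathbf x,U\mathbf x)$. We claim that after $t$ products, $U$ is conditionally uniform among the orthogonal matrices with prescribed values on a known subspace $\mathcal V$ of dimension at most $t$.

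Indeed, such a matrix can be written as $U_0(I_{\mathcal V}\oplus U_1)$, with $U_0$ known and $U_1$ Haar distributed on $O(\mathcal V^\perp)$. The next product reveals the value of $U_1$ or $U_1^\top$ at one known vector. Both matrices are Haar distributed, so $U_1$ remains uniform subject to that value. This proves the claim by induction.

If $t<k$, right multiplication by the reflection in a hyperplane containing $\mathcal V$ preserves the conditional law and reverses the determinant. The two signs are therefore equally likely.

(ii) If $\det U=1$, then $U$ fixes a unit vector $\mathbf v$, because $k$ is odd. Hence $\varphi\ge(\mathbf v^\top\mathbf z)^2$, and $\mathbb P(|\mathbf v^\top\mathbf z|\le0.1)\le0.08$.

If $\det U=-1$, the eigenvalues of $U$ are $-1$ and $(k-1)/2$ pairs $e^{\pm\mathrm i\vartheta}$ with $\vartheta\in[0,\pi]$. By [14, Chapter 3], the expected density of these angles is

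$$
\frac2\pi\sum_{j=0}^{(k-3)/2}\cos^2\big((j+\tfrac12)\vartheta\big)\le\frac{k-1}\pi .
$$

Consequently

$$
\mathbb E[\varphi\mid\det U=-1]\le\frac1{1+4\sigma^2}+\frac{2(k-1)}\pi\int_0^\pi\frac{\mathrm d\vartheta}{1+4\sigma^2\sin^2(\vartheta/2)}
=\frac1{1+4\sigma^2}+\frac{2(k-1)}{\sqrt{1+4\sigma^2}}\le\frac k\sigma ,
$$

and Markov's inequality applies.

(iii) Each column of $U$ is uniform on the sphere, so $\mathbb P(|U_{ij}|>t)\le2e^{-kt^2/2}$ by [2, Lemma 2.2]. A union bound gives a failure probability of at most $2k^{-5/2}<0.01$. $\square$

**Theorem 4** *Fix $N$, $r$ and $\omega\ge1$, and suppose that*

$$
\nu=\min\big\{N,\ r+(\omega N/\ln N)^{1/4}\big\}
$$

*exceeds a sufficiently large absolute constant. Consider an algorithm in the query model above which solves (4) to tolerance $\frac12$, with probability at least $0.9$, for every system of order $N$ that satisfies Assumption 1 and has overlap $(r,\omega)$. This algorithm makes at least $c\nu$ queries in the worst case. The conclusion holds even if $M=I$ and $\beta=1$, and for $(r,\omega)=(0,1)$ even if also $D_y=0$.*

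*Proof* Let $k\ge9$ be odd, let $\ell\ge1$ be an integer, and let $\alpha\ge1$, with

$$
2k(\ell+1)\le N,\qquad\alpha\ell\ge144\cdot10^8\,k^3\ln k.\tag{14}
$$

We construct random systems that require at least $k$ queries, and choose the parameters at the end.

Take $U$ and $\mathbf z$ as in Lemma 6, put $\gamma=1/(12\sqrt{k\ln k})$, and define the matrix of order $2k$

$$
\Theta=\frac{1-2\gamma}{2k}\,\mathbf e\mathbf e^\top+2\gamma I-\gamma\begin{bmatrix}U&-U\\-U&U\end{bmatrix}.
$$

Its row and column sums equal $1$. On the event in Lemma 6(iii) we have $\gamma|U_{ij}|\le1/(4k)\le(1-2\gamma)/(2k)$, so $\Theta\ge0$. The subspace of vectors $(\mathbf x,-\mathbf x)$ is invariant under $\Theta$ and $\Theta^\top$, and $\Theta$ acts on it as $\mathbf x\mapsto2\gamma(I-U)\mathbf x$.

Arrange $2k(\ell+1)$ unknowns in layers $\mathbf y_0,\dots,\mathbf y_\ell\in\mathbb R^{2k}$, and set

$$
(K\mathbf y)_0=\mathbf y_0,\qquad(K\mathbf y)_1=\mathbf y_1-\Theta\mathbf y_0,\qquad(K\mathbf y)_t=\mathbf y_t-\mathbf y_{t-1}\quad(2\le t\le\ell).
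$$

On any remaining unknowns, let $K$ be the identity. This describes upwind transport through one mixing junction into $2k$ pipes of length $\ell$. It satisfies Assumption 1 whenever $\Theta\ge0$.

Each query can be answered with one product with $\Theta$ or $\Theta^\top$, using forward or backward substitution for the inverses. It therefore needs only one product with $U$ or $U^\top$. This simulation is defined for every $U$.

Take $M=I$ and $\beta=1$. Choose the barrier matrices so that $a_i=\alpha^{-1/2}$ and $b_i=\zeta\le1$ in layers $1,\dots,\ell$, and $a_i=b_i=1$ elsewhere. On the layers,

$$
\mathbf y^\top S_2\mathbf y=2\|\mathbf y_0\|^2+\sum_{t=1}^\ell\big(\zeta^{-2}\|(K\mathbf y)_t\|^2+\alpha\|\mathbf y_t\|^2\big).
$$

Minimizing the sum over $\mathbf y_1,\dots,\mathbf y_\ell$ splits into $2k$ identical problems, one for each pipe. The minimum is $\chi\|\Theta\mathbf y_0\|^2$, where $\chi$ does not depend on $U$ and tends to $\alpha\ell$ as $\zeta\to0$. Fix $\zeta$ so that $\chi\ge\alpha\ell/2$. The Schur complement of $S_2$ on layer $0$ is then $2I+\chi\Theta^\top\Theta$.

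Let $\mathbf g$ equal $(\mathbf z,-\mathbf z)$ in layer $0$ and vanish elsewhere. It follows that

$$
\mathbf g^\top S_2^{-1}\mathbf g=\varphi\qquad\text{with}\qquad\sigma^2=2\chi\gamma^2\ge\frac{\alpha\ell}{144\,k\ln k}\ge10^8k^2 .
$$

If $\widetilde{\mathbf y}$ solves (4) to tolerance $\frac12$, the Cauchy–Schwarz inequality gives $|\mathbf g^\top\widetilde{\mathbf y}-\varphi|\le\varphi/2$.

Suppose that these systems have overlap $(r,\omega)$, and that the algorithm always makes fewer than $k$ queries on admissible systems. Run it for at most $k-1$ queries, and guess $\det U=1$ precisely when it returns a vector with $\mathbf g^\top\widetilde{\mathbf y}>0.005$. By Lemma 6(ii) and (iii), the guess is wrong with probability at most $0.01+0.1+0.08<\frac12$. This contradicts Lemma 6(i).

It remains to choose the parameters. We have $\omega_i\le\alpha$ in layers $1,\dots,\ell$, and $\omega_i=1$ elsewhere.

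- Take $\alpha=\omega$ and $\ell=\lfloor N/(2k)\rfloor-1$, so that $\ell\ge N/(4k)$ when $k\le N/8$. The overlap is $(0,\omega)$, and (14) holds whenever $k\le c\min\{N,(\omega N/\ln N)^{1/4}\}$.
- Take $\ell=1$ and $\alpha$ sufficiently large. Then (14) holds, and the overlap is $(r,1)$, whenever $k\le\min\{N/4,r/2\}$.

Both families have overlap $(r,\omega)$. As $\nu$ is large, one of them admits an odd $k\ge\max\{9,c\nu\}$. If $(r,\omega)=(0,1)$, the first family has $A=I$, that is, $D_y=0$. $\square$

Since $N$ queries determine $K$, Theorems 3 and 4 give the following.

**Corollary 2** *Fix a tolerance $\epsilon\le\frac12$ and success probability $0.9$, and let $N$ be sufficiently large. For lumped mass matrices, Assumption 1 and overlap $(r,\omega)$, the worst-case number of queries needed to solve (4) is*

$$
\min\big\{N,\ r+(\omega N)^{1/4}\big\},
$$

*up to factors polynomial in $\ln N$.*

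*Remark 1* For $(r,\omega)=(0,1)$, the matrices in the proof have $O(N)$ nonzero entries, but the junction is a dense block. Theorem 4 concerns methods that treat the PDE solver as a black box and must work throughout Assumption 1. It does not restrict methods that read the entries of $K$, or methods designed for one particular operator.

## 6 Concluding remarks

For lumped mass matrices and monotone discretizations, the maximum principle limits the total size of the eigenvalues produced by the matching strategy, although it does not give a bounded condition number. State and control constraints affect this estimate only at nodes where both are strong. This makes precise the informal explanation offered in [15]. In the absence of such nodes, and for a fixed tolerance, the worst-case number of solves is of order $N^{1/3}$ for matching, and of order $N^{1/4}$, up to logarithms, for the best black-box method.

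Our statements are worst-case results in exact arithmetic. The removal of outliers by CG can be delayed by rounding errors, the constants in Section 4 have not been optimized, and we have not tested the corrected preconditioner numerically. The Helmholtz and wave equation examples of [15] fall outside Assumption 1. Those problems, and consistent mass matrices on general meshes, are not settled here.
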